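# Ricci Curvature Determines the Complexity of Riemannian Dueling Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Riemannian dueling optimization, a function on a manifold must be minimized from pairwise comparisons alone. The known guarantees for convex problems require smoothness and deteriorate with the most negative sectional curvature. We determine the worst-case number of comparisons for Lipschitz geodesically convex objectives, and find that Ricci curvature governs it. Let the manifold have dimension $d$ and Ricci curvature at least $-(d-1)k^2$, let the domain have diameter $D$, and let $\gamma$ be the relative accuracy. The complexity is then $d(1+kD)/\gamma^2$, up to factors of $\log(1/\gamma)$, once $d$ exceeds $\gamma^{-2}$ by a logarithmic factor. The upper bound needs no assumption on sectional curvature. On Hadamard manifolds, dueling normalized gradient descent attains it without logarithms. The lower bound holds for all randomized algorithms. On a ball of radius $R$ in the $n\times n$ positive definite matrices, the complexity at fixed relative accuracy is $\Theta(n^2+n^{3/2}R)$, whereas sectional curvature suggests $n^2(1+R)$.

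## 1 Introduction

Preference feedback tells an optimizer which of two candidates is better, and nothing else. Ren, Roy and Ma (2026) began the study of this feedback when the candidates form a Riemannian manifold. The problem is

$$\min_{x\in\mathcal X\subseteq\mathcal M} f(x),\tag{1}$$

where $\mathcal M$ has dimension $d$ and $f$ is accessible only through the oracle

$$\mathcal Q_f(x,y)=\begin{cases}+1,&f(x)>f(y),\\-1,&f(x)\le f(y).\end{cases}\tag{2}$$

Their method, RDNGD, compares the two ends of a short random geodesic segment and steps toward the better one. For smooth geodesically convex $f$, their bound is the Euclidean one multiplied by a factor $\zeta_{\rm sec}\asymp1+D\sqrt{|\kappa|}$. Here $\kappa$ is a lower bound on sectional curvature and $D$ is the diameter of $\mathcal X$.

This factor is inherited from the analysis of gradient methods. We ask what geometry really costs under dueling feedback. We answer the question for $G$-Lipschitz geodesically convex objectives, with no smoothness assumed. Throughout, $\epsilon$ is the target error and $\gamma=\epsilon/(GD)$.

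### 1.1 Review of Dueling and Geodesically Convex Optimization

**Euclidean space.** Jamieson et al. (2012) studied the query complexity of comparison oracles, and Saha et al. (2021) introduced the sign estimator behind RDNGD. Scheinberg and Xiong (2026) obtain a rate of order $d/\gamma^2$, up to logarithms, for convex preferences with regular level sets. Richtárik and Mahran (2026) settle the smooth convex case up to logarithms.

Zhang et al. (2026) prove the lower bound $\Omega(d\gamma^{-2}/\log(1/\gamma))$ for Lipschitz objectives, even with exact function values. They use a maximum of random linear forms and control the posterior mean of their sum. Each level of our hard instance follows this scheme.

**Manifolds.** The subgradient method needs $O(\zeta_{\rm sec}/\gamma^2)$ subgradients (Zhang and Sra, 2016). Bounds for bandit feedback also involve sectional curvature (Wang et al., 2023). Hamilton and Moitra (2021) derived the first curvature-dependent lower bound from volume growth.

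Criscitiello and Boumal (2023) conjectured that $\zeta_{\rm sec}/\gamma^2$ is optimal. Wu et al. (2026) and Criscitiello (2026) proved this for deterministic first-order algorithms, in dimension proportional to the number of queries. Their bounds contain no factor $d$ and do not cover randomized methods such as RDNGD.

Ricci curvature is well known to control random walks (Ollivier, 2009). We know of no earlier result in which it determines the complexity of convex optimization.

### 1.2 Motivating Examples

**Positive definite matrices.** The geometric median and the minimax center of a family of covariance matrices are nonsmooth instances of (1) on $\mathcal S^n_{++}$ with the affine-invariant metric. This manifold has planes of curvature $-1/2$, but the average curvature of the planes through any direction is only $O(1/n)$ in size. It therefore matters which of the two an algorithm pays for.

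**Hyperbolic embeddings.** When items are embedded in hyperbolic space and a user compares them, all planes are equally curved. The question here is whether the costs of dimension, curvature and accuracy multiply, or whether a better method could pay them separately.

### 1.3 Contributions

Let $\mathrm{Ric}\ge-(d-1)k^2$ and $\zeta=1+kD$.

- On Hadamard manifolds, RDNGD with a small random perturbation needs $O(d\zeta/\gamma^2)$ comparisons (Theorem 3.3).
- A multiplicative weights method gives the same bound, up to a logarithm, on arbitrary complete manifolds (Theorem 4.1 and Corollary 4.2).
- In high dimension, every randomized algorithm needs $\Omega(d\zeta/(\gamma^2\log(1/\gamma)))$ comparisons. This determines the minimax rate, which is our main result (Theorems 5.1 and 5.2).
- At fixed $\gamma$, RDNGD is optimal up to a constant on every irreducible symmetric space of noncompact type and on $\mathcal S^n_{++}$ (Theorem 5.3).

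**Table 1.** Bounds for geodesically convex objectives. The lower bounds require large $d$.

| Source | Objective | Geometry | Oracle | Complexity |
|---|---|---|---|---|
| Ren et al. (2026) | $L$-smooth | sectional bound | comparison | $O(d\zeta_{\rm sec}LD^2/\epsilon)$ |
| Wu et al. (2026), Criscitiello (2026) | Lipschitz | hyperbolic | subgradient, deterministic | $\Omega(\zeta_{\rm sec}/\gamma^2)$ |
| Zhang et al. (2026) | Lipschitz | Euclidean | value | $\Omega(d/(\gamma^2\log\frac1\gamma))$ |
| Theorem 3.3 | Lipschitz | Hadamard, Ricci bound | comparison | $O(d\zeta/\gamma^2)$ |
| Corollary 4.2 | Lipschitz | Ricci bound only | comparison | $O(d(\zeta+\log\frac1\gamma)/\gamma^2)$ |
| Theorem 5.1 | Lipschitz | hyperbolic | comparison | $\Omega(d\zeta/(\gamma^2\log\frac1\gamma))$ |

## 2 Preliminaries

The manifold $\mathcal M$ is complete and connected, and $d\ge2$. We write $\mathrm{dist}$, $\mathrm{Exp}$, $\mathrm{Log}$, $\mathrm{grad}$ and $\Delta$ for its distance, exponential map, logarithm, gradient and Laplacian. A *Hadamard manifold* is, in addition, simply connected and of nonpositive sectional curvature. The letters $c$ and $C$ denote positive absolute constants.

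**Assumption 2.1 (Domain and objective).** There is an open set $\mathcal U\subseteq\mathcal M$ in which any two points are joined by a unique minimizing geodesic of $\mathcal M$, and this geodesic lies in $\mathcal U$. The set $\mathcal X\subset\mathcal U$ is compact and geodesically convex, with diameter $D>0$. The function $f:\mathcal U\to\mathbb R$ is $G$-Lipschitz and convex along geodesics. On a Hadamard manifold we take $\mathcal U=\mathcal M$.

**Assumption 2.2 (Ricci curvature).** $\mathrm{Ric}\ge-(d-1)k^2$ for some $k\ge0$. We set $\zeta=1+kD$.

Assumption 2.1 is always in force. Let $x^*$ be a minimizer of (1) and let $f^*=f(x^*)$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$.

**Definition 2.3 (Comparison complexity).** For $0<\gamma\le1$, let $\mathrm{Comp}(\mathcal X,\gamma)$ be the least $T$ with the following property. Some randomized algorithm makes at most $T$ calls to (2), at points of $\mathcal U$, and for every $f$ as above returns a $\gamma GD$-optimal point with probability at least $2/3$.

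Rescaling $f$ does not change the oracle. In Sections 3 and 4 and their proofs we therefore take $G=1$ and $\epsilon=\gamma D$.

## 3 Dueling Normalized Gradient Descent under a Ricci Bound

At a kink of $f$, a comparison need not indicate a useful direction. We therefore perturb the base point before applying the sign estimator.

Call $\rho>0$ *admissible* at $p\in\mathcal X$ if $\mathrm{Exp}_p$ maps the tangent ball of radius $2\rho$ diffeomorphically into $\mathcal U$, with a Jacobian that varies by a factor of at most $2$. Every sufficiently small $\rho$ is admissible.

> **Probe$(p,\rho)$.** Draw $w$ uniformly from the ball of radius $\rho$ in $\mathrm T_p\mathcal M$ and put $x=\mathrm{Exp}_p(w)$. Draw a uniform unit vector $u\in\mathrm T_x\mathcal M$. With $\nu=2^{-26}\gamma^5d^{-3/2}\rho$, return $x$ and
> $$h=\mathcal Q_f\big(\mathrm{Exp}_x(\nu u),\mathrm{Exp}_x(-\nu u)\big)\,u.$$

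**Lemma 3.1.** *Let $\rho$ be admissible at $p$. Let $\theta$ be a measurable vector field on $B(p,\rho)$ with $\|\theta\|\le1$ and $\langle\mathrm{grad}f,\theta\rangle\le-\gamma/4$ almost everywhere. Then the output of Probe$(p,\rho)$ satisfies*
$$\mathbb E\langle h,\theta(x)\rangle\le-\frac{\gamma}{8\sqrt d}.$$

The next lemma replaces the law of cosines used in sectional curvature analyses. The oracle chooses only the sign of a step, while the line of the step is uniformly random. For a convex potential, the second-order error is therefore bounded by a spherical mean, whatever the oracle answers.

**Lemma 3.2.** *Let $\mathcal M$ be a Hadamard manifold satisfying Assumption 2.2, and let $\omega>k$. Let $\psi$ be smooth, geodesically convex and $1$-Lipschitz, with $\Delta\psi\le d\omega$. Let $u$ be a uniform unit vector at $x$, and let $h\in\{u,-u\}$ be chosen by any measurable rule. For $0<\eta\le1/(\omega\sqrt d)$,*
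$$\mathbb E\,\psi(\mathrm{Exp}_x(-\eta h))\le\psi(x)-\eta\,\mathbb E\langle h,\mathrm{grad}\,\psi(x)\rangle+2\omega\eta^2.$$

> **Algorithm 1: Perturbed RDNGD**
>
> Input: $x_0\in\mathcal X$, $\eta$, $\rho$, $T$. For $i=0,\dots,T-1$:
> 1. $(x,h)\leftarrow\text{Probe}(x_i,\rho)$.
> 2. $x_{i+1}\leftarrow\mathcal P_{\mathcal X}(\mathrm{Exp}_x(-\eta h))$, where $\mathcal P_{\mathcal X}$ is the metric projection.
>
> Return the best of $x_0,\dots,x_T$, using $T$ further comparisons.

**Theorem 3.3.** *Let $\mathcal M$ be a Hadamard manifold satisfying Assumption 2.2. With*
$$\eta=\frac{\gamma D}{32\,\zeta\sqrt d},\qquad\rho=\frac{\gamma^2D}{1024\,\zeta d},\qquad T=\Big\lceil\frac{1275\,d\zeta}{\gamma^2}\Big\rceil,$$
*Algorithm 1 returns an $\epsilon$-optimal point with probability at least $2/3$.*

**Remark 3.4.** The analogous bound $O(\zeta/\gamma^2)$ for deterministic subgradient algorithms is false. The lower bound of Wu et al. (2026) and Criscitiello (2026) on hyperbolic space $\mathbb H^m$ persists on $\mathbb H^m\times\mathbb R^{d-m}$. On that product, $k^2=(m-1)/(d-1)$ tends to $0$ as $d$ grows.

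## 4 Riemannian Dueling Multiplicative Weights Method

Without an upper curvature bound, distance functions need not be convex, and Lemma 3.2 no longer applies to them. Our second method takes no steps. It keeps weights on a finite set of candidates and probes at their weighted Karcher mean.

Querying a center of the remaining candidates is the idea behind binary search in graphs (Emamjomeh-Zadeh et al., 2016) and the centerpoint method of Rusciano (2019). Scoring candidates by their correlation with sign measurements comes from one-bit compressed sensing (Plan and Vershynin, 2013).

> **Algorithm 2: Dueling multiplicative weights**
>
> Input: a finite set $\mathcal Y\subset\mathcal X$, and $T$. Let $\pi_0$ be uniform on $\mathcal Y$. Put $\alpha=\gamma/80$ and $\theta_y(x)=\mathrm{Log}_x(y)/(2D)$. For $i=0,\dots,T-1$:
> 1. Choose $x_i\in\arg\min_{x\in\mathcal X}\sum_y\pi_i(y)\,\mathrm{dist}^2(x,y)$.
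> 2. Choose an admissible $\rho\le\epsilon/4$ such that $\|\sum_y\pi_i(y)\theta_y\|\le\alpha$ on $B(x_i,\rho)$.
> 3. $(x,h)\leftarrow\text{Probe}(x_i,\rho)$.
> 4. $\pi_{i+1}(y)\propto\pi_i(y)\exp(-\alpha\sqrt d\,\langle h,\theta_y(x)\rangle)$.
>
> Return the best of $x_0,\dots,x_{T-1}$, using $T-1$ further comparisons.

**Theorem 4.1.** *Suppose that some $y^*\in\mathcal Y$ is $(\epsilon/4)$-optimal, and let $T=\lceil2560\,\gamma^{-2}\log(3\sqrt{|\mathcal Y|})\rceil$. Then Algorithm 2 is well defined and returns an $\epsilon$-optimal point with probability at least $2/3$. No curvature assumption is needed.*

Let $H(s)$ be the logarithm of the least number of closed balls of radius $s$, centered in $\mathcal X$, that cover $\mathcal X$.

**Corollary 4.2.**

*(i) On every manifold, $\mathrm{Comp}(\mathcal X,\gamma)\le C\gamma^{-2}(1+H(\gamma D/4))$.*

*(ii) Under Assumption 2.2, $\mathrm{Comp}(\mathcal X,\gamma)\le Cd\gamma^{-2}(\zeta+\log(1/\gamma))$.*

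*(iii) On every Hadamard manifold, $\mathrm{Comp}(\mathcal X,\gamma)\ge H(2\gamma D)-1$.*

**Remark 4.3.** These are bounds on comparisons. Algorithm 2 stores one weight per candidate, and a net of $\mathcal X$ is usually exponentially large in $d$. An iteration of Algorithm 1 costs about as much as one of RDNGD.

## 5 Lower Bounds and the Minimax Rate

Counting bits, as in Corollary 4.2(iii), yields the factor $d\zeta$ on hyperbolic space but not the factor $\gamma^{-2}$. The next theorem yields their product.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal X$ be a ball of radius $R\ge200$ in the hyperbolic space $\mathbb H^d$ of curvature $-1$. For every integer $N$ with*
$$2\le N\le c\min\Big\{\frac1{\gamma^2},\ \frac d{\log(dR)}\Big\},$$
*we have $\mathrm{Comp}(\mathcal X,\gamma)\ge c\,dRN/\log N$. The hard functions attain their global minimum in $\mathcal X$, and queries anywhere in $\mathbb H^d$ are allowed.*

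In the upper half-space model, horizontal distances at height $t$ are magnified by $1/t$. A ball of radius $R$ thus has room for order $R$ nested Euclidean problems, each costing order $dN/\log N$ comparisons.

The difficulty is that our lift to $\mathbb H^d$ needs a strongly convex term centered at the minimizer. Exact comparisons could locate that center and bypass the nested problems. We prevent this by letting the center move with the scale, so that it only reveals levels that have already been solved.

**Theorem 5.2 (Minimax rate).** *Let $k\ge0$, $D>0$, $\zeta=1+kD$, $\gamma\le c$ and $d\ge C\gamma^{-2}\log(d\zeta)$. Take the supremum over all $d$-dimensional Hadamard manifolds with $\mathrm{Ric}\ge-(d-1)k^2$ and all domains $\mathcal X$ of diameter $D$. Then*
$$\frac{c\,d\zeta}{\gamma^2\log(1/\gamma)}\ \le\ \sup\mathrm{Comp}(\mathcal X,\gamma)\ \le\ \frac{C\,d\zeta}{\gamma^2}.$$
*The same holds over all complete manifolds with this Ricci bound, with $\zeta+\log(1/\gamma)$ in place of $\zeta$ on the right.*

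Ricci curvature is also the correct parameter on each of the standard examples separately.

**Theorem 5.3.** *Let $\mathcal X$ be a ball of radius $R$, and let $\gamma\le1/8$.*

*(i) If $\mathcal M$ is an irreducible symmetric space of noncompact type with $\mathrm{Ric}=-(d-1)k^2$, then $c\,d\zeta\le\mathrm{Comp}(\mathcal X,\gamma)\le Cd\zeta/\gamma^2$.*

*(ii) If $\mathcal M=\mathcal S^n_{++}$ with $n\ge2$ and $\langle U,V\rangle_P=\mathrm{tr}(P^{-1}UP^{-1}V)$, then*
$$c\,(n^2+n^{3/2}R)\le\mathrm{Comp}(\mathcal X,\gamma)\le C\,(n^2+n^{3/2}R)/\gamma^2.$$

*Algorithm 1 attains both upper bounds.*

## 6 Conclusion

For Lipschitz geodesically convex objectives in high dimension, the costs of dimension, Ricci curvature and accuracy multiply. On Hadamard manifolds, the method of Ren, Roy and Ma is minimax optimal up to one logarithm, once it is slightly perturbed and its step size is set by Ricci curvature.

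We have not removed that logarithm, and we have not determined the dependence on $\gamma$ for $\mathcal S^n_{++}$ itself. Our algorithms use exact comparisons of nearby points, so noise that grows as the points approach each other is not covered.

## References

- Arrow, K., Pesotchinsky, L., and Sobel, M. On partitioning a sample with binary-type questions in lieu of collecting observations. *JASA*, 1981.
- Chavel, I. *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press, 2006.
- Criscitiello, C. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- Criscitiello, C. and Boumal, N. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023.
- Eberlein, P. *Geometry of Nonpositively Curved Manifolds*. University of Chicago Press, 1996.
- Emamjomeh-Zadeh, E., Kempe, D., and Singhal, V. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.
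- Hamilton, L. and Moitra, A. No-go theorem for acceleration in the hyperbolic plane. arXiv:2101.05657, 2021.
- Helgason, S. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- Jamieson, K., Nowak, R., and Recht, B. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.
- Plan, Y. and Vershynin, R. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*, 2013.
- Ren, Y., Roy, A., and Ma, S. Riemannian dueling optimization. arXiv:2603.00023, 2026.
- Richtárik, P. and Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- Rusciano, A. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2019.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. *ICML*, 2021.
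- Scheinberg, K. and Xiong, Z. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- Wang, X., Tu, Z., Hong, Y., Wu, Y., and Shi, G. Online optimization over Riemannian manifolds. *JMLR*, 2023.
- Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
- Zhang, H. and Sra, S. First-order methods for geodesically convex optimization. *COLT*, 2016.
- Zhang, H., Zhang, C., Qi, Z., and Lin, Z. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Some Useful Facts

Let $u$ be uniform on the unit sphere of $\mathbb R^d$. For $g\ne0$, $\|v\|\le1$ and $a>0$, the following are standard:

$$\mathbb E[\mathrm{sign}\langle g,u\rangle\,u]=\mathbb E|u_1|\,\frac g{\|g\|},\qquad\sqrt d\,\mathbb E|u_1|\ge\sqrt{2/\pi}>\tfrac34,\tag{3}$$

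$$\mathbb E\langle u,v\rangle^2=\frac{\|v\|^2}d,\qquad\mathbb E\,e^{a\sqrt d\langle u,v\rangle}\le e^{a^2/2},\qquad\mathbb P(|u_1|\le a)\le a\sqrt d.\tag{4}$$

We use three comparison theorems (Chavel, 2006), each under Assumption 2.2.

- **Bishop.** Before the first conjugate point, the Jacobian $J(t,u)$ of $\mathrm{Exp}_x$ at $tu$ is at most $(\sinh(kt)/(kt))^{d-1}$. On a Hadamard manifold we also have $J\ge1$.
- **Laplacian comparison.** On a Hadamard manifold, $r=\mathrm{dist}(\cdot,p)$ satisfies $d\le\Delta(r^2/2)\le d(1+kr)$.
- **Bishop–Gromov.** For $0<s\le S$, we have $\mathrm{vol}\,B(p,S)/\mathrm{vol}\,B(p,s)\le(S/s)^de^{(d-1)kS}$.

On a Hadamard manifold, distance functions are convex and $\mathcal P_{\mathcal X}$ is nonexpansive. Under Assumption 2.1, $\frac12\mathrm{dist}^2(\cdot,y)$ is $C^1$ on $\mathcal U$ for $y\in\mathcal U$, with gradient $-\mathrm{Log}_x(y)$ at $x$.

## B Proof of Lemmas 3.1 and 3.2

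### B.1 Proof of Lemma 3.1

Define the difference quotients
$$q^+(x,u)=\frac{f(\mathrm{Exp}_x(\nu u))-f(x)}\nu,\qquad q^-(x,u)=\frac{f(x)-f(\mathrm{Exp}_x(-\nu u))}\nu.$$
The gradient $g=\mathrm{grad}f(x)$ exists almost surely, and $\gamma/4\le\|g\|\le1$. Convexity gives $q^-\le\langle g,u\rangle\le q^+$. The oracle returns $+1$ exactly when $q^++q^->0$. Hence
$$h=\mathrm{sign}\langle g,u\rangle\,u\quad\text{whenever}\quad|\langle g,u\rangle|>\tfrac12(q^+-q^-).\tag{5}$$

Let $\Omega$ be the set of unit tangent vectors based in $B(p,\rho)$, and let $\phi$ be the geodesic flow for time $-\nu$. Then $q^-=q^+\circ\phi$. The map $\phi$ preserves the Liouville measure, which we normalize to project onto Riemannian volume. So $\Omega\setminus\phi\Omega$ and $\phi\Omega\setminus\Omega$ have equal measure, and the latter is based in $B(p,\rho+\nu)\setminus B(p,\rho)$. Since $|q^+|\le1$,
$$\int_\Omega(q^+-q^-)=\int_\Omega q^+-\int_{\phi\Omega}q^+\le2\,\mathrm{vol}\big(B(p,\rho+\nu)\setminus B(p,\rho)\big).$$
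The integrand on the left is nonnegative. Admissibility and $\nu\le\rho/d$ therefore give
$$\mathbb E[q^+-q^-]\le4\big((1+\nu/\rho)^d-1\big)\le8d\nu/\rho.$$

Put $\delta=2^{-10}\gamma^2$ and $a=\delta/(2\sqrt d)$. If the condition in (5) fails, then $|\langle g,u\rangle|\le a\|g\|$ or $q^+-q^-\ge a\gamma/2$. By (4) and Markov's inequality, this has probability at most
$$a\sqrt d+\frac{16d\nu}{\rho a\gamma}=\delta.$$
Finally, (3), (4) and Cauchy–Schwarz give
$$\sqrt d\;\mathbb E\langle h,\theta(x)\rangle\le-\frac34\cdot\frac\gamma4+2\sqrt\delta=-\frac\gamma8.\qquad\square$$

### B.2 Proof of Lemma 3.2

Let $v=\mathrm{grad}\,\psi(x)$ and
$$e(t,u)=\psi(\mathrm{Exp}_x(tu))-\psi(x)-t\langle v,u\rangle.$$
By convexity, $e\ge0$ and $\partial_te\ge0$ for $t\ge0$. For $t\le1/(\omega\sqrt d)$, Bishop's theorem and the inequality $\sinh(s)/s\le\exp(s^2/6)$ give
$$1\le J(t,u)\le\exp(d\omega^2t^2/6)\le1+\tfrac13\sqrt d\,\omega t\le\tfrac43.$$
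The divergence theorem on $B(x,t)$, written in polar coordinates, reads
$$t^{d-1}\,\mathbb E\big[(\partial_te+\langle v,u\rangle)J(t,u)\big]=\int_0^t\mathbb E\big[\Delta\psi(\mathrm{Exp}_x(su))\,J(s,u)\big]s^{d-1}\,ds\le\tfrac43\omega t^d.$$
Since $\mathbb E\langle v,u\rangle=0$ and $\mathbb E|\langle v,u\rangle|\le1/\sqrt d$, we have
$$|\mathbb E[\langle v,u\rangle J]|=|\mathbb E[\langle v,u\rangle(J-1)]|\le\omega t/3.$$
Thus $\mathbb E\,\partial_te\le\mathbb E[J\,\partial_te]\le2\omega t$, and integration gives $\mathbb E\,e(\eta,u)\le\omega\eta^2$. The lemma follows from $e(\eta,-h)\le e(\eta,u)+e(\eta,-u)$. $\square$

## C Proof of Theorem 3.3

Let $r=\mathrm{dist}(\cdot,x^*)$, $\psi=\sqrt{D^2+r^2}$ and $\omega=\zeta/D=1/D+k$. The function $\psi$ is smooth, convex and $1$-Lipschitz, and
$$\Delta\psi\le\frac{\Delta(r^2/2)}\psi\le\frac{d(1+kr)}{\max\{D,r\}}\le d\omega.$$
The parameters satisfy
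$$\omega\eta^2=\rho,\qquad\frac{\eta\gamma}{8\sqrt d}=4\rho,\qquad\rho\le\frac\epsilon4,\qquad\max\{\eta,2\rho\}\le\frac1{\omega\sqrt d}.$$
In particular, $\rho$ is admissible everywhere, by the Jacobian bound in B.2.

Suppose that $x_i$ is not $\epsilon$-optimal, and put $\theta(x)=-\mathrm{grad}\,\psi(x)=\mathrm{Log}_x(x^*)/\psi(x)$. For almost every $x\in B(x_i,\rho)$, convexity gives
$$\langle\mathrm{grad}f(x),\theta(x)\rangle\le\frac{f^*-f(x)}{\psi(x)}\le-\frac{3\epsilon/4}{2D}\le-\frac\gamma4.$$
The perturbation increases $\psi$ by at most $\rho$, and the projection does not increase it. Lemmas 3.1 and 3.2 therefore give
$$\mathbb E[\psi(x_{i+1})\mid x_0,\dots,x_i]\le\psi(x_i)+\rho-4\rho+2\rho=\psi(x_i)-\rho.$$

Let $\tau$ be the index of the first $\epsilon$-optimal iterate. Since $D\le\psi\le\sqrt2D$ on $\mathcal X$, summing over $i<\min\{\tau,T\}$ gives
$$\mathbb E\min\{\tau,T\}\le(\sqrt2-1)D/\rho\le425\,d\zeta/\gamma^2\le T/3.$$
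Hence $\mathbb P(\tau>T)\le1/3$. $\square$

## D Proof of Theorem 4.1 and Corollary 4.2

### D.1 Proof of Theorem 4.1

Let $v=\sum_y\pi_i(y)\mathrm{Log}_{x_i}(y)$. Optimality of $x_i$ along the geodesic to $y$ gives $\langle v,\mathrm{Log}_{x_i}(y)\rangle\le0$ for each $y\in\mathcal Y$. Averaging under $\pi_i$ gives $v=0$. By continuity, Step 2 is feasible.

Condition on the past, and suppose that $x_i$ is not $\epsilon$-optimal. Put
$$Z_y=-\sqrt d\,\langle h,\theta_y(x)\rangle,\qquad W=\sum_y\pi_i(y)e^{\alpha Z_y}.$$
We use the inequality $e^z\le1+z+(2\cosh z-2)$. Its last term is even, so at $z=\pm\alpha Z_y$ it does not depend on the oracle's answer. By (4) and $\|\theta_y\|\le1$, its expectation is at most $2(e^{\alpha^2/2}-1)\le2\alpha^2$. Step 2 and (4) give $\mathbb E|\sum_y\pi_i(y)Z_y|\le\alpha$. Thus
$$\mathbb EW\le1+3\alpha^2.$$

On $B(x_i,\rho)$ we have $f(x)-f(y^*)\ge\epsilon/2$, so $\langle\mathrm{grad}f,\theta_{y^*}\rangle\le-\gamma/4$ almost everywhere. Lemma 3.1 gives $\mathbb EZ_{y^*}\ge\gamma/8=10\alpha$, and hence
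$$\mathbb E\,e^{-\alpha Z_{y^*}}\le1-8\alpha^2.$$

By Cauchy–Schwarz,
$$\mathbb E\,\pi_{i+1}(y^*)^{-1/2}=\pi_i(y^*)^{-1/2}\,\mathbb E\sqrt{We^{-\alpha Z_{y^*}}}\le\pi_i(y^*)^{-1/2}e^{-5\alpha^2/2}.$$
Iterate this on the event that no iterate so far is $\epsilon$-optimal, and use $\pi_T(y^*)^{-1/2}\ge1$. The failure probability is at most $\sqrt{|\mathcal Y|}\,e^{-\gamma^2T/2560}\le1/3$. $\square$

### D.2 Proof of Corollary 4.2

For (i), let $\mathcal Y$ be a smallest $(\epsilon/4)$-net of $\mathcal X$.

For (ii), take a maximal $(\epsilon/4)$-separated subset of $\mathcal X$. The open balls of radius $\epsilon/8$ around its points are disjoint. They all lie within distance $9D/8$ of the center of the one with least volume. Bishop–Gromov gives $H(\epsilon/4)\le d\log(9/\gamma)+2dkD$.

For (iii), take a maximal subset of $\mathcal X$ with pairwise distances greater than $2\epsilon$. It has at least $e^{H(2\epsilon)}$ points. Let $f=\mathrm{dist}(\cdot,y)$ for a uniformly random point $y$ of this set. For a fixed seed, the algorithm has at most $2^T$ possible outputs, and each is $\epsilon$-optimal for at most one $y$. So $2^T\ge\frac23e^{H(2\epsilon)}$. $\square$

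## E Proof of Theorem 5.1

Put $m=d-1$. We use the model $\mathbb H^d=\{(y,t):y\in\mathbb R^m,\ t>0\}$ with metric $(|dy|^2+dt^2)/t^2$. In this appendix, $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $\nabla$ are Euclidean, and $\mathrm{Hess}$ is hyperbolic.

### E.1 Information in comparisons of maxima

The following lemma is a comparison analogue of the posterior mean bound of Zhang et al. (2026). Its proof finds a maximum by threshold questions, in the spirit of Arrow et al. (1981).

**Lemma E.1.** *Let $v_1,\dots,v_N$ be independent $\mathcal N(0,I_m/m)$ vectors, and let $z=-N^{-1/2}\sum_jv_j$. A deterministic player adaptively asks at most $q$ questions of the form "is $\max_ja(v_j)>\max_jb(v_j)$?", with Borel functions $a,b:\mathbb R^m\to\mathbb R$ of its choice. Suppose that an event $\mathcal E$ and a vector $y$ with $|y|\le1$ are determined by the answers, and that $\langle z,y\rangle\ge\tau>0$ on $\mathcal E$. Then*
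$$\mathbb P(\mathcal E)\le\frac{12\,q\log(N+1)}{\tau^2mN}.$$

*Proof.* We refine the answers to a transcript $\Pi$ given which the $v_j$ remain independent. Attach independent uniform labels $U_j\in[0,1]$. For a given question, define the keys
$$\kappa_j=\big(\max\{a(v_j),b(v_j)\},\ \mathbf 1[b(v_j)\ge a(v_j)],\ U_j\big),$$
ordered lexicographically. The answer is "no" exactly when the largest key has middle entry $1$.

Suppose that the information revealed so far is an event of positive probability that is a product over the pairs $(v_j,U_j)$. Conditionally on it, the keys are independent and have no atoms. So there is an upward closed set $S$ that contains no key with conditional probability exactly $1/2$.

Reveal the first two indices $j$ with $\kappa_j\in S$, or all such indices if there are fewer than two. If there is exactly one, also reveal its middle entry, which answers the question. Otherwise repeat with the new conditional law. Every such message is a product event, and there are at most $(N+1)^2$ possible messages.

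Let $p_j$ be the conditional probability of $\kappa_j\in S$. A round answers the question with probability
$$\frac12\sum_j\frac{p_j}{1-p_j}\ge-\frac12\sum_j\log(1-p_j)=\frac{\log2}2>\frac13.$$
The expected number of messages is thus at most $3q$. The complete transcripts are prefix-free, so the entropy of $\Pi$ is at most $6q\log(N+1)$.

Let $\mu_j=\mathbb E[v_j\mid\Pi]$. Conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$ for $i\ne j$. A law with mean $\mu$ has relative entropy at least $m|\mu|^2/2$ with respect to $\mathcal N(0,I_m/m)$. Since the $v_j$ are independent, the mutual informations $I(v_j;\Pi)$ sum to at most the entropy of $\Pi$. Therefore
$$\mathbb E\,\big|\mathbb E[z\mid\Pi]\big|^2=\frac1N\sum_j\mathbb E|\mu_j|^2\le\frac2{mN}\sum_jI(v_j;\Pi)\le\frac{12\,q\log(N+1)}{mN}.$$
Both $\mathcal E$ and $y$ are determined by $\Pi$, so $|\mathbb E[z\mid\Pi]|\ge\tau$ on $\mathcal E$. Markov's inequality finishes the proof. $\square$

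### E.2 Lifting Euclidean functions

For $\Lambda\ge1$, let $\Phi(s)=2\Lambda\,\mathrm{arsinh}(s/(2\Lambda))$. For $F:\mathbb R^m\to[0,\infty)$, define
$$\mathcal L[F](y,t)=\log t+40\,\Phi\Big(\sqrt{1+F(y)^2/t^2}\Big).$$
This is increasing in $F(y)$, so $\mathcal L$ commutes with finite maxima. Since $\log s\le\Phi(s)\le s$ for $s\ge1$,
$$\mathcal L[F](y,t)\ge\log F(y),\qquad\mathcal L[F](y,t)\le\log t+40\ \text{ if }F(y)=0.\tag{6}$$

**Lemma E.2.** *Suppose that $F^2$ is $C^2$ and vanishes at no more than one point. Suppose also that, where $F>0$,*
$$|\nabla F|\le\Lambda,\qquad\nabla^2(F^2)\succeq I,\qquad F\,\nabla^2F\succeq-\tfrac1{12}I.\tag{7}$$
*Then $\mathcal L[F]$ is geodesically convex and $81\Lambda$-Lipschitz on $\mathbb H^d$.*

*Proof.* The function $\mathcal L[F]$ is $C^2$, so by continuity it suffices to work where $F>0$. Consider the tangent vector $V=t(\xi,s)$ at $(y,t)$, which has $\|V\|^2=|\xi|^2+s^2$. For any $C^2$ function $g$,
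$$\mathrm{Hess}\,g(V,V)=t^2\,\nabla^2g\big((\xi,s),(\xi,s)\big)+t\big(2s\langle\nabla_yg,\xi\rangle+(s^2-|\xi|^2)\,\partial_tg\big).$$
Put
$$\ell=F/t,\qquad\beta=\sqrt{1+\ell^2},\qquad a=\langle\nabla F,\xi\rangle,\qquad B=F\,\nabla^2F(\xi,\xi),\qquad e=a-\ell s.$$
The derivative of $\ell$ along $V$ is $e$, and the Hessian formula gives
$$\mathrm{Hess}\log t\,(V,V)=-|\xi|^2,\qquad\ell\,\mathrm{Hess}\,\ell(V,V)=B+\ell^2\|V\|^2.$$
Since $\Phi''(\beta)=-\beta\Phi'(\beta)/(4\Lambda^2+\beta^2)$, the chain rule yields
$$\mathrm{Hess}\,\Phi(\beta)(V,V)=\frac{\Phi'(\beta)}\beta\,A,\qquad A=\frac{e^2}{\beta^2}+B+\ell^2\|V\|^2-\frac{\ell^2e^2}{4\Lambda^2+\beta^2}.$$
By (7), $a^2+B\ge|\xi|^2/2$ and $B\ge-|\xi|^2/12$.

If $\ell\le1$, then $e^2\le2\Lambda^2\|V\|^2$ and $\beta^2\le2$. Therefore
$$A\ge\frac{e^2+\ell^2s^2}2+B\ge\frac{a^2}4+B=\frac{a^2+B}4+\frac{3B}4\ge\frac{|\xi|^2}{16}.$$

If $\ell>1$, Cauchy–Schwarz gives $e^2\le(2\Lambda^2+\ell^2)(|\xi|^2/2+s^2)$. Therefore $A\ge(\ell^2/2-1/12)|\xi|^2$.

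In both cases $A\ge\beta^2|\xi|^2/32$. Also $\beta\Phi'(\beta)\ge\Phi'(1)\ge2/\sqrt5$. So $40\,\mathrm{Hess}\,\Phi(\beta)(V,V)\ge|\xi|^2$, which proves convexity.

Finally, $\|\mathrm{grad}\log t\|=1$ and $\|\mathrm{grad}\,\Phi(\beta)\|\le\Phi'(\beta)\sqrt{\Lambda^2+\ell^2}\le2\Lambda$. This gives the Lipschitz bound. $\square$

### E.3 The hard function

**Centers.** Let $\sigma\le10^{-3}$ be a positive absolute constant, fixed in Lemma E.3. Put
$$K=\lfloor R/14\rfloor,\qquad r_i=1000^{-i},\qquad\lambda=7\sqrt N/\sigma,\qquad\Lambda=82\lambda.$$
For $0\le i<K$ and $1\le j\le N$, draw independent vectors $v_{ij}\sim\mathcal N(0,I_m/m)$. We call $i$ the *level* of $v_{ij}$. Define $z_i=-N^{-1/2}\sum_jv_{ij}$ and
$$y_0=0,\qquad y_{i+1}=y_i+\sigma r_iz_i\,\mathbf 1[|z_i|\le2].$$
Thus $y_i$ depends only on the levels before $i$, and $|y_l-y_i|\le3\sigma r_i$ for $l\ge i$.

**A squared distance with a moving center.** Write points of $\mathbb R^{m+1}$ as $Y=(y,w)$. The coordinate $w$ is auxiliary and is unrelated to the height $t$. Let $Y_i=(y_i,0)$, and let $\mathcal B_i$ be the open ball of radius $r_i$ around $Y_i$.

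Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For $0\le i\le l\le K$, set
$$P_{i,l}(Y)=|Y-Y_i|^2+\sum_{p=i}^{l-1}E_p(Y),\qquad E_p(Y)=\chi\Big(\frac{|Y-Y_p|}{r_p}\Big)\big(|Y-Y_{p+1}|^2-|Y-Y_p|^2\big).$$

**Lemma E.3.** *If $\sigma$ is a small enough absolute constant, then $P=P_{i,l}$ is nonnegative, and $P$ and $S=S_{i,l}:=\sqrt{P_{i,l}}$ satisfy:*

*(a) $0.99\,|Y-Y_l|\le S(Y)\le1.01\,|Y-Y_l|$.*

*(b) $|\nabla S|\le2$, $\nabla^2P\succeq I$ and $S\,\nabla^2S\succeq-I/48$ for $Y\ne Y_l$.*

*(c) $\partial_wP\ge w$ for $w\ge0$.*

*(d) Outside $\mathcal B_i$, $P_{i,l}$ agrees with $|Y-Y_i|^2$ to second order. Outside $\mathcal B_l$, $P_{i,K}=P_{i,l}$.*

*Proof.* The ball $\mathcal B_{p+1}$ lies within distance $0.004\,r_p$ of $Y_p$, and $E_p$ vanishes to all orders outside $\mathcal B_p$. This gives (d).

Fix $Y$, and let $p\in[i,l-1]$ be the least index with $r:=|Y-Y_p|\ge r_p/2$. If there is none, then $P=|\cdot-Y_l|^2$ near $Y$, and (a)–(c) are immediate. Otherwise, near $Y$ the earlier cutoffs equal $1$ and the later ones vanish, so $P=|\cdot-Y_p|^2+E_p$ there.

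The second factor of $E_p$ is affine and independent of $w$. Its gradient has norm at most $4\sigma r_p$, and its size on $\mathcal B_p$ is at most $5\sigma r_p^2$. Hence, with $C$ depending only on $\chi$,
$$|E_p|\le C\sigma r^2,\qquad|\nabla E_p|\le C\sigma r,\qquad\|\nabla^2E_p\|_{\rm op}\le C\sigma,\qquad|\partial_wE_p|\le C\sigma|w|.$$
It follows that $S$ and $|Y-Y_l|$ both equal $(1+O(\sigma))r$. Likewise $|\nabla S|=1+O(\sigma)$, $\nabla^2P=2I+O(\sigma)$ and $\partial_wP=(2+O(\sigma))w$. Together with the identity $S\nabla^2S=\frac12\nabla^2P-\nabla S\nabla S^\top$, these estimates give (a)–(c). $\square$

**The pieces.** Fix a convex $C^2$ function $\varphi$ with $\varphi(s)=\max\{s,0\}^3$ for $s\le2$ and $\varphi'\le20$ everywhere. Define
$$w_{ij}(y)=r_i\,\varphi\Big(3+\frac{\lambda\langle v_{ij},y-y_i\rangle}{r_i}\Big),\qquad F_{ij}(y)=S_{i,K}\big(y,w_{ij}(y)\big),$$
$$F(y)=\max\Big\{2S_{0,K}(y,0),\ \max_{i,j}F_{ij}(y)\Big\},\qquad f=\max\{\mathcal L[F],\ 41-R\}.$$

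Call the sample *regular* if, for all $i$, $j$ and $p>i$,
$$|v_{ij}|\le2,\qquad|z_i|\le2,\qquad\langle v_{ij},z_i\rangle\le-\frac1{2\sqrt N},\qquad\langle v_{ij},z_p\rangle\le\frac1{\sqrt N}.$$
Note that $-\sqrt N\langle v_{ij},z_i\rangle=|v_{ij}|^2+\langle v_{ij},\sum_{j'\ne j}v_{ij'}\rangle$. Given $v_{ij}$, the last term is a centered Gaussian of variance at most $N|v_{ij}|^2/m$. Gaussian and chi-square tail bounds thus show that the sample is regular except with probability
$$CK^2Ne^{-cm/N}.\tag{8}$$

**Lemma E.4.** *For a regular sample, $f$ is geodesically convex and $81\Lambda$-Lipschitz. Its global minimum is $41-R$, and it is attained within distance $R$ of $(0,1)$.*

*Proof.* The square of each piece of $F$ is $C^2$ and can vanish only at $y_K$. We check (7) for each piece. For $2S_{0,K}(\cdot,0)$ it follows directly from Lemma E.3(b).

For $F_{ij}$, write $S=S_{i,K}$, $P=P_{i,K}$ and $w=w_{ij}$. We have $|\nabla w|\le40\lambda$, so $|\nabla F_{ij}|\le2(1+40\lambda)\le\Lambda$. Given $\xi$, put $b=\langle\nabla w,\xi\rangle$ and $\Xi=(\xi,b)$. Since $w$ is convex and nonnegative, (b) and (c) give
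$$\nabla^2(F_{ij}^2)(\xi,\xi)=\nabla^2P(\Xi,\Xi)+\partial_wP\;\nabla^2w(\xi,\xi)\ge|\xi|^2.$$
Similarly,
$$F_{ij}\nabla^2F_{ij}(\xi,\xi)=S\,\nabla^2S(\Xi,\Xi)+\tfrac12\,\partial_wP\;\nabla^2w(\xi,\xi).\tag{9}$$
If $(y,w)\notin\mathcal B_i$, both terms of (9) are nonnegative, by (d). If $(y,w)\in\mathcal B_i$, then $w<r_i$, so the argument of $\varphi$ is less than $1$. In that range $\varphi\varphi''=\frac23(\varphi')^2$, which gives $w\,\nabla^2w(\xi,\xi)=\frac23b^2$. Then (9) is at least
$$-\frac{|\xi|^2+b^2}{48}+\frac{b^2}3\ge-\frac{|\xi|^2}{48}.$$
So Lemma E.2 applies to every piece, and the first claim follows by taking maxima.

Regularity gives $\lambda\langle v_{ij},y_K-y_i\rangle/r_i\le7(-\frac12+\frac1{999})<-3$. Hence every $w_{ij}(y_K)$ is zero, and $F(y_K)=0$. By (6), $f=41-R$ at $x^*=(y_K,e^{1-R})$. The distance from $(0,1)$ to $x^*$ is at most $|y_K|+R-1\le R$. $\square$

**Hiding the later levels.** For $0\le l<K$, define the truncation
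$$F^l(y)=\max\Big\{2S_{0,l}(y,0),\ \max_{i\le l,\,j}S_{i,l}\big(y,w_{ij}(y)\big)\Big\}.$$
It depends only on levels $0,\dots,l$. Given the levels before $l$ and a point $x$, the value $\mathcal L[F^l](x)$ has the form $\max_ja(v_{lj})$ for a known Borel function $a$.

Say that $y$ *passes level $l$* if
$$|y-y_l|<r_l\quad\text{and}\quad\max_j\langle v_{lj},y-y_l\rangle<-r_l/\lambda.$$
Say that $y$ is *generic after $l$* if $\langle v_{ij},y-y_i\rangle\le|y-y_i|/(100\lambda)$ for all $i>l$ and all $j$.

**Lemma E.5.** *If $y$ does not pass level $l$ and is generic after $l$, then $F(y)=F^l(y)\ge r_l$.*

*Proof.* Let $s=|y-y_l|$. For $i>l$, genericity and the bound $\varphi'\le20$ give $w_{ij}(y)\le60r_i+|y-y_i|/5$. By Lemma E.3(a),
$$F_{ij}(y)\le1.01\,(1.2\,s+0.064\,r_l)\le1.3\max\{s,r_l\}\qquad(i>l).\tag{10}$$

Suppose that $s\ge r_l$. Then every point $(y,w)$ lies outside $\mathcal B_l$. By (d), each piece of $F^l$ equals the corresponding piece of $F$ at $y$. The first piece is at least $1.98\,s$, so it dominates the pieces in (10).

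Suppose that $s<r_l$. Since $y$ does not pass level $l$, some $j$ has $w_{lj}(y)\ge r_l\varphi(2)=8r_l$. By (d), this piece has the same value in $F$ and $F^l$, and that value is at least $8r_l$. Any piece of $F^l$ that differs from its counterpart in $F$ is evaluated inside $\mathcal B_l$, so by (a) both versions are less than $3r_l$. Neither these pieces nor those in (10) affect the maximum. $\square$

### E.4 Completing the proof

Let $\mathcal X$ be centered at $(0,1)$, and put
$$q_0=\Big\lfloor\frac{\sigma^2mN}{20000\log(N+1)}\Big\rfloor.$$
The hypothesis on $N$ forces $d$ to be large, so $q_0\ge4$ when the constant in the theorem is small.

Consider an algorithm that makes $T$ comparisons, where $T+1\le Kq_0/2$. Fix its seed, and treat its output $\hat x$ as a last query $(\hat x,\hat x)$. We run it against a simulator that keeps a current level $l$, initially $0$, and stops if $l$ reaches $K$. The simulator handles a query $((y,t),(y',t'))$ as follows.

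1. If $y$ or $y'$ passes level $l$, it increases $l$ by one and starts again with the same query.
2. Otherwise it answers according to $\mathcal L[F^l]$. If this is the $q_0$-th answer given at level $l$, it then increases $l$ by one.

The run up to the moment of entering level $l$ depends only on the levels before $l$.

**Few levels are passed.** Condition on the levels before $l$. At level $l$ the simulator handles at most $q_0$ queries, each with at most two tests and one comparison. These are at most $3q_0$ questions about $(v_{lj})_j$ of the kind allowed in Lemma E.1. A passing point satisfies
$$\Big\langle z_l,\frac{y-y_l}{r_l}\Big\rangle>\frac{\sqrt N}\lambda=\frac\sigma7.$$
So level $l$ ends by a pass with probability at most $1764\,q_0\log(N+1)/(\sigma^2mN)\le1/10$.

By Markov's inequality, with probability at least $4/5$ fewer than $K/2$ levels end by a pass. At most $(T+1)/q_0\le K/2$ levels end in the other way. In that case the simulator never reaches level $K$, and it answers all $T+1$ queries.

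**Queries are generic.** Condition on the levels before $i$. This fixes $y_i$ and the at most $2(T+1)$ points whose queries are answered before level $i$ is entered. For each such point $y$ and each $j$,
$$\mathbb P\Big(\langle v_{ij},y-y_i\rangle>\frac{|y-y_i|}{100\lambda}\Big)\le\exp\Big(-\frac m{2\cdot10^4\lambda^2}\Big)\le e^{-cm/N}.$$
Take a union bound and add (8). Since $K\le R$ and $N\le d$, the total is at most $C(dR)^3e^{-cm/N}$. This is at most $1/10$ when $N$ is at most a small enough constant times $d/\log(dR)$.

**The algorithm fails.** With probability at least $7/10$, therefore, the sample is regular and every query is answered at a level where Lemma E.5 applies to both of its points. At these points, (6) gives
$$\mathcal L[F^l]=\mathcal L[F]\ge\log r_K\ge-R/2>41-R.$$
So the simulated run is the true run on $f$, and
$$f(\hat x)-f^*\ge R/2-41>R/4.$$
Here $G=81\Lambda=O(\sqrt N)$ and $D=2R$. The error thus exceeds $\gamma GD$ when $N$ is at most a small enough constant times $\gamma^{-2}$.

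Averaging over the seed, there is a regular sample on which the algorithm fails with probability at least $7/10$. Hence $\mathrm{Comp}(\mathcal X,\gamma)>Kq_0/2-1\ge c\,dRN/\log N$. $\square$

## F Proof of Theorems 5.2 and 5.3

### F.1 Proof of Theorem 5.2

The upper bounds are Theorem 3.3 and Corollary 4.2(ii). For the lower bound, let $N$ be the integer part of a small constant times $\gamma^{-2}$.

If $kD\ge400$, use hyperbolic space of curvature $-k^2$. After rescaling, Theorem 5.1 applies with $R=kD/2$.

If $kD<400$, then $\zeta=O(1)$ and we use a ball in $\mathbb R^d$, rescaled to radius $1$. This case is essentially due to Zhang et al. (2026). We derive it for unrestricted queries from Lemma E.1, with $m=d$.

Let $f(y)=\max_j\langle v_j,y\rangle$. By (8), with probability at least $9/10$ the function $f$ is $2$-Lipschitz, $|z|\le2$, and $f(z/2)\le-1/(4\sqrt N)$. By the choice of $N$, an $\epsilon$-optimal output $\hat y$ then satisfies $f(\hat y)<-1/(8\sqrt N)$. One more question tests this inequality, and it implies $\langle z,\hat y\rangle>1/8$. It must hold with probability at least $3/5$, so Lemma E.1 gives $T+1\ge c\,dN/\log N$. $\square$

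### F.2 Proof of Theorem 5.3

We use standard facts about a symmetric space of nonpositive curvature (Helgason, 1978; Eberlein, 1996). Let $\mathfrak a$ be the tangent space of a maximal flat, of dimension $r$. Let $\alpha$ run over the positive restricted roots, with multiplicities $m_\alpha$, so that $\sum m_\alpha=d-r$. For a unit vector $A\in\mathfrak a$,
$$\mathrm{Ric}(A,A)=-\sum m_\alpha\,\alpha(A)^2,$$
and the Busemann function of $A$ has constant Laplacian $b(A)=\sum m_\alpha|\alpha(A)|$. Put $b=\max_Ab(A)$.

Let $V(s)$ be the volume of a ball of radius $s$. The divergence theorem, applied to half the squared distance and to a Busemann function, gives $V'(s)\ge\max\{d/s,\,b\}\,V(s)$. Since $2\gamma D\le R/2$,
$$H(2\gamma D)\ge\log\frac{V(R)}{V(R/2)}\ge\max\{d\log2,\ bR/2\}.$$
Corollary 4.2(iii) now gives $\mathrm{Comp}(\mathcal X,\gamma)\ge c(d+bR)$.

**(i)** In an irreducible root system all root lengths lie in some interval $[a,2a]$. There are at least $r$ positive roots, so $d-r\ge d/2$. Average over unit vectors $A\in\mathfrak a$, using (3) and (4) in dimension $r$ (the bounds used are trivial for $r=1$). This gives
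$$(d-1)k^2\le\frac{4a^2(d-r)}r,\qquad b\ge\frac{3a(d-r)}{4\sqrt r}.$$
The first inequality gives $k\le2a/\sqrt r$, and so $b\ge3dk/16$. This proves the lower bound. The upper bound is Theorem 3.3.

**(ii)** Here $d=n(n+1)/2$, and $\mathfrak a$ consists of the diagonal matrices. The roots are $(A_{ii}-A_{jj})/2$ for $i<j$, each of multiplicity one. Hence
$$\mathrm{Ric}(A,A)=-\frac{n-(\mathrm{tr}A)^2}4\ge-\frac n4.$$
We may take $k^2=n/(4(d-1))$, so $dk=O(n^{3/2})$, and Theorem 3.3 gives the upper bound. Choosing $A_{ii}$ proportional to $n+1-2i$ gives $b\ge\sqrt{n(n^2-1)/12}$, which proves the lower bound. $\square$
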